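# One Set of Dual Weights for Every Embedding Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian approach to near isometric orthogonal embeddings puts weights on the pairs of data points and projects onto the top $k$ eigenvectors of the weighted covariance matrix. The weights are recomputed for each $k$. We ask how well a single weight vector can serve all $k$ at once. We show that every dataset has weights whose distortion is within a factor
$$O(k\cdot\ln k\cdot\ln\ln k\cdot\ln\ln\ln k\cdots)$$
of optimal for every $k$, where the product runs over all iterated logarithms exceeding 1. This rate is optimal if the guarantee must tolerate any fixed relative error in the weighted matrix. More generally, under this requirement, a rate $\rho_k$ with $\rho_k/k$ nondecreasing is attainable up to a constant exactly when the sums $\sum_{k=N}^{2^N}1/\rho_k$ are bounded. Even when no error is allowed, $o(k\log k)$ is impossible.

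**Keywords:** Near isometric embeddings · Lagrange duality · Weighted PCA · Kolmogorov widths

## 1 Introduction

Many methods for analysing high dimensional data begin by projecting it onto a subspace in which pairwise distances are nearly preserved. Given points $u_1,\dots,u_r\in\mathbb R^d$, an orthogonal projection $P$ has *distortion* at most $\epsilon$ if
$$\|P(u_i-u_j)\|^2\ \ge\ (1-\epsilon)\|u_i-u_j\|^2\qquad\text{for all } i,j.$$
Random projections [8] ignore the geometry of the data. Principal component analysis (PCA) uses that geometry, and one eigendecomposition handles every target dimension $k$. However, PCA controls only the average distortion.

For one fixed $k$, semidefinite programming approximates the best maximum distortion within a factor $O(k)$ [5] or $O(\log r)$ [15]. Sheth, Garg and Dasgupta [14] solve a Lagrangian dual instead, which amounts to running PCA with optimized weights on the pairs. Their weights depend on $k$, and they ask for a guarantee that does not depend on the data.

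We ask whether the weights need to depend on $k$ at all. Can the pairs be reweighted once, so that PCA has a data independent worst-case guarantee in every dimension?

Three answers can be read off earlier work. Uniform weights give the ratio $\binom r2$. The weights of the John ellipsoid give the ratio $d$ [7]. The greedy reduced basis, which is a limit of weighted PCA with rapidly decreasing weights, gives $4^{k+1}/3$ [1]. This exponential bound is the best we know of that depends on $k$ alone. Our contributions are as follows.

1. In Section 2, we construct one weight vector with ratio $O(\rho_k)$ for all $k$, whenever $\rho_k/k\ge1$ is nondecreasing and
$$\sup_{N\ge1}\ \sum_{k=N}^{2^N}\frac1{\rho_k}<\infty.\tag{$\star$}$$
The guarantee holds against the dual lower bound of [14], and the weights use only $O(\min(r,d))$ pairs.
2. In Section 3.2, we prove that $(\star)$ is necessary if the guarantee must survive a fixed relative error in the weighted matrix, however small. The borderline rate is $k\ln k\ln\ln k\cdots$.
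3. In Section 3.3, we prove a lower bound of order $k\log k$ for exact weights and exact eigenvectors. So the $O(k)$ ratio available for each dimension separately cannot be had from one weight vector.

Esfandiari et al. [3] run PCA on a coreset built for a given $k$. Matakos et al. [11] obtain nested min-max components by choosing new weights for each component. Weighted PCA has also been optimized for statistical objectives [6]. None of these works seeks one weighting with a worst-case guarantee for all $k$.

## 2 Universal Weights for Linear Embeddings

Let $x_1,\dots,x_n$ be the *secants* $(u_i-u_j)/\|u_i-u_j\|$, $i<j$, and let $r_0$ be the dimension of their span. The distortion of a subspace $V$ is $\epsilon(V)=\max_i\operatorname{dist}(x_i,V)^2$. For weights $\lambda\ge0$ put $M(\lambda)=\sum_i\lambda_ix_ix_i^\top$. We write $\mu_1\ge\mu_2\ge\cdots$ for eigenvalues, padded with zeros. The primal and dual values of [14] are
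$$p_k^*=\min_{\dim V=k}\epsilon(V),\qquad d_k^*=\max_{\lambda\ge0,\ \sum\lambda_i=1}\ \sum_{j>k}\mu_j(M(\lambda)).$$
Weak duality gives $d_k^*\le p_k^*$. The sequence $d_k^*$ is nonincreasing and is positive exactly when $k<r_0$. By its definition,
$$\mu_{k+1}(M(\lambda))\le d_k^*\sum\nolimits_i\lambda_i.\tag{1}$$

**Definition.** Let $0\le\delta\le1$. A $k$-dimensional subspace is *admissible* for $\lambda$ if it is a top-$k$ eigenspace of some $M'$ with $M(\lambda)\preceq M'\preceq(1+\delta)M(\lambda)$. The weights are *$(\rho,\delta)$-universal* if $\epsilon(V)\le\rho_kp_k^*$ for every $k$ and every admissible $V$ of dimension $k$.

The case $\delta=0$ is exact weighted PCA. A positive $\delta$ covers, after rescaling, rounding the weights to a fixed relative precision or replacing $M(\lambda)$ by a spectral sparsifier.

A *rate* is a sequence $\rho_k=k\ell(k)$ with $\ell\ge1$ nondecreasing. Put $\gamma_j=1/\ell(2^j)$. The sum of $1/\rho_k$ over $2^j\le k<2^{j+1}$ lies between $\gamma_{j+1}/2$ and $\gamma_j$. Also, $\log_2$ maps an interval $[x,2^x]$ to another of the same form. Hence $(\star)$ is equivalent to
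$$\sup_N\ \sum_{j=N}^{2^N}\gamma_j<\infty.\tag{2}$$

### 2.1 Weights for One Dimension

The first lemma is the exchange argument for optimal designs [4, 10], with a ridge term as in [2]. Related designs are used for sampling widths in [12].

**Lemma 1.** For $1\le K\le r_0$ there is a probability vector $\lambda$, supported on at most $4K$ secants, such that every secant $x$ satisfies
$$xx^\top\preceq4d_K^*I+4K\,M(\lambda).$$

*Proof.* Work in the span of the secants. Choose a multiset of $4K$ secants maximizing the determinant of $A=4d_K^*I+\sum xx^\top$, and let $\lambda$ be uniform on it. The maximum is positive.

The sum of $x^\top A^{-1}x$ over the multiset equals $\sum_jK\mu_j/(d_K^*+K\mu_j)$, where $\mu_j=\mu_j(M(\lambda))$. The first $K$ terms add up to at most $K$, and so do the remaining ones. Hence some member $x_0$ has $x_0^\top A^{-1}x_0\le\frac12$. Exchanging it for any secant $x$ gives
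$$\det A\ \ge\ \det(A-x_0x_0^\top+xx^\top)\ \ge\ \tfrac12\det A\cdot(1+x^\top A^{-1}x).$$
Thus $x^\top A^{-1}x\le1$, which means $xx^\top\preceq A$. ∎

### 2.2 Interference Between Dimensions

When we mix these weights over several values of $K$, weight meant for one dimension can inflate the eigenvalues that matter for another. The next lemma shows that a fixed number of secants can do this in only boundedly many dimensions.

**Lemma 2.** Suppose a probability vector $\lambda$ has total weight at most $\sigma>0$ outside a set of at most $R\ge1$ secants. Then at most $R(1+\sigma^{-1/2})^R$ values of $k$ satisfy $\mu_{k+1}(M(\lambda))>32\sigma d_k^*$.

*Proof.* Call these values *bad*. By (1), they have $d_k^*>0$. Write $M=M(\lambda)=M_1+M_2$, where $M_1$ comes from the given set of secants. Fix an ordered eigenbasis of $M$, and let $V_k$ be the span of its first $k$ vectors.

By (1), $\mu_{k+1}(M_1+M_2/\sigma)\le2d_k^*$. For each bad $k$, the Courant–Fischer theorem therefore gives $z_k\in V_{k+1}$ with
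$$\|z_k\|^2=1/d_k^*,\qquad z_k^\top M_1z_k\le2,\qquad z_k^\top M_2z_k\le2\sigma.$$

Let $k$ and $l\le k-R$ both be bad. Since $M_1$ has rank at most $R$, Weyl's inequality and (1) give
$$32\sigma d_k^*<\mu_{k+1}(M)\le\mu_{l+1}(M_2)\le\sigma d_l^*.$$
So $z=z_k-z_l$ has $\|z\|^2\ge(1-32^{-1/2})^2/d_k^*\ge1/(2d_k^*)$. As $z\in V_{k+1}$, we get $z^\top Mz>16\sigma$. Since $z^\top M_2z\le8\sigma$, it follows that $z^\top M_1z>8\sigma$.

Now take the bad $k$ in one residue class modulo $R$. The vectors $M_1^{1/2}z_k$ lie in a ball of radius $\sqrt2$ in dimension at most $R$, at mutual distances above $2\sqrt{2\sigma}$. Comparing volumes shows that there are at most $(1+\sigma^{-1/2})^R$ of them. ∎

### 2.3 Approximate Solution for All Dimensions

Mixing densities over dyadic scales with fixed summable coefficients is a standard device [9]. Here the coefficients adapt to the data.

---

**Weighting Algorithm**

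1. For $0\le j\le\log_2r_0$, let $I_j=\{k\le r_0:2^j\le k<2^{j+1}\}$. Take $\lambda^{(j)}$ from Lemma 1 with $K=\max I_j$.
2. For $s\ge0$ put $\lambda(s)=\sum_js_j\lambda^{(j)}$ and, with an empty maximum equal to zero,
$$H_j(s)=\max_{k\in I_j,\ k<r_0}\ \mu_{k+1}(M(\lambda(s)))/d_k^*.$$
3. Output $\lambda(s)$ for a probability vector $s$ that satisfies, for some $\Lambda>0$,
$$\Lambda s_j=\gamma_jH_j(s)+2^{-j}\qquad\text{for all }j.\tag{3}$$

---

A solution of (3) exists by Brouwer's theorem, applied to the right side normalized to have sum 1.

**Theorem 1.** Let $\rho$ be a rate satisfying $(\star)$. There is a constant $C$, depending only on $\rho$, with the following property. For every dataset, the output $\lambda$ is supported on at most $12r_0$ secants, and
$$\epsilon(V)\le C\rho_k\,d_k^*$$
for every $k$ and every $k$-dimensional $V$ whose complementary projection $Q$ satisfies $\|QM(\lambda)Q\|\le2\mu_{k+1}(M(\lambda))$. In particular, $\lambda$ is $(C\rho,1)$-universal.

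*Proof.* We first bound $\Lambda$. Define $a_0=0$ and $a_{t+1}=2^{(t+2)2^{a_t+3}}$. Five applications of $x\mapsto2^x$ take $a_t$ to at least $a_{t+1}$. Hence, by (2),
$$\kappa=\sup_t\sum_{a_t\le j<a_{t+1}}\gamma_j<\infty.$$
Let $\sigma_t=\sum_{j\ge a_t}s_j$ and $Z=\max_t2^t\sigma_t$, so that $Z\ge\sigma_0=1$. Let $H_0^*\ge H_1^*\ge\cdots$ be the decreasing rearrangement of the numbers $H_j(s)$, padded with zeros. They are at most 1 by (1).

The vectors $\lambda^{(j)}$ with $j<a_t$ use at most $R=2^{a_t+3}$ secants in total. Apply Lemma 2 with $\sigma=Z2^{-t}$. At most $R(1+2^{t/2})^R\le a_{t+1}$ of the $H_j(s)$ exceed $32Z2^{-t}$. Therefore
$$H_i^*\le64Z2^{-u}\qquad\text{for all }u\ge0\text{ and }i\ge a_u.\tag{4}$$

Choose $t$ with $2^t\sigma_t=Z$, and sum (3) over $j\ge a_t$. Since $\gamma_j$ is nonincreasing, the rearrangement inequality gives
$$\Lambda Z2^{-t}\le2^{1-t}+\sum_{i\ge0}\gamma_{a_t+i}H_i^*.$$
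If $t=0$, the last sum is at most $128\kappa Z$ by (4). If $t\ge1$, the terms with $i<a_{t-1}$ contribute at most
$$a_{t-1}\gamma_{a_t}\le\frac{\kappa\,a_{t-1}}{a_t-a_{t-1}}\le\kappa2^{-t}.$$
By (4) and $\gamma_{a_t+i}\le\gamma_i$, the other terms contribute at most $\sum_{u\ge t-1}64\kappa Z2^{-u}=256\kappa Z2^{-t}$. In both cases,
$$\Lambda\le\Lambda_0:=257\kappa+2.$$

Write $M=M(\lambda)$, and let $k\in I_j$ with $k<r_0$. We have $s_jM(\lambda^{(j)})\preceq M$ and $k\le\max I_j\le2k$. For every secant $x$, Lemma 1 and (3) give
$$\|Qx\|^2\le4d_k^*+\frac{16k\,\mu_{k+1}(M)}{s_j}\le\Big(4+\frac{16k\,H_j(s)}{s_j}\Big)d_k^*\le(4+16\Lambda_0\rho_k)\,d_k^*.\tag{5}$$
If $k\ge r_0$, then $QMQ=0$, and Lemma 1 with $K=r_0$ gives $Qx=0$.

The support has size at most $4\sum_j\max I_j\le12r_0$. Finally, a top-$k$ eigenspace of a matrix $M'$ with $M\preceq M'\preceq2M$ satisfies $\|QMQ\|\le\mu_{k+1}(M')\le2\mu_{k+1}(M)$. ∎

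Two remarks concern computation.

- **Avoiding the fixed point.** Start from $s_j=2^{-j}/\Lambda_0$, and double $s_j$ whenever $\gamma_jH_j(s)>2\Lambda_0s_j$. Each $H_j$ is monotone, so $s$ stays coordinatewise below a solution of (3). The process therefore stops after $O(\log^2(2r_0))$ steps. Then (5) holds with $2\Lambda_0$ in place of $\Lambda_0$.
- **Polynomial time.** It suffices to know upper estimates of the convex programs $d_k^*$ within a factor 2. In Lemma 1 it suffices to stop when no exchange doubles the determinant, which gives $xx^\top\preceq3A$. These changes affect only $C$, and they make the algorithm polynomial for rational data.

## 3 Lower Bounds

We build datasets from blocks that live at very different scales. Each block $a$ has a space $E_a$ that a good embedding must keep, and a plane $G_a$ that it should discard. Weight on other blocks adds variance to $G_a$, and block $a$ must then gain weight to keep $E_a$ ahead. We arrange these demands in a cycle that no weights can satisfy.

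### 3.1 Layered Datasets

Weights may be placed on all pairs of points, so we first show that the pairs we did not design are of no help. The proof is the classical star-mesh elimination for graph Laplacians.

**Lemma 3.** Let $y_1,\dots,y_{r-1}$ be linearly independent. Put $u_i=\eta^iy_i$ for $i<r$, and $u_r=0$. As $\eta\to0$, the following hold.

(A) Each $y_i/\|y_i\|$ is a secant, and every secant is within $O(\eta)$ of one of these.

(B) Every $M(\lambda)$ equals $\sum_i\omega_i(Sy_i)(Sy_i)^\top$ for some $\omega\ge0$ and some matrix $S$ with $\|S-I\|=O(\eta)$, uniformly in $\lambda$.

*Proof.* Part (A) follows from $u_i-u_j=\eta^i(y_i+O(\eta))$ for $i<j$.

For part (B), write $v^{\otimes2}=vv^\top$. If $\pi$ is a probability vector and $\bar u=\sum_{j>1}\pi_ju_j$, then
$$\sum_{j>1}\pi_j(u_1-u_j)^{\otimes2}=(u_1-\bar u)^{\otimes2}+\sum_{1<j<l}\pi_j\pi_l(u_j-u_l)^{\otimes2}.$$
Use this identity to eliminate $u_1,u_2,\dots$ in turn. This writes $M(\lambda)$ as a nonnegative combination of matrices $(u_i-\bar u_i)^{\otimes2}$, where $\bar u_i$ is a convex combination of later points. Define $Sy_i=y_i-\eta^{-i}\bar u_i=y_i+O(\eta)$, and let $S$ be the identity on the orthogonal complement of the $y_i$. ∎

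**Layers.** Let $\theta>0$ be small. For blocks $a=1,\dots,B$, the ambient space is the orthogonal sum of the layers
$$\mathbb Re_0,\quad E_1\oplus G_1,\quad\mathbb Rf_1,\quad\dots,\quad E_B\oplus G_B,\quad\mathbb Rf_B,\quad\mathbb R^{r-1}.$$
Their *scales* are $1,\theta,\theta^2,\dots,\theta^{2B+1}$. We write $\theta_a=\theta^{2a-1}$ for the scale of $E_a\oplus G_a$. The vectors $e_0$ and $f_a$ have unit length, and $G_a$ has an orthonormal basis $g_{a1},g_{a2}$.

A *centre* is $e_0$ plus a combination of the vectors $\theta_ag_{al}$ and $\theta\theta_af_a$, with fixed coefficients in $[-1,1]$. The $y_i$ include the anchors $e_0$, $e_0+\theta_ag_{al}$ and $e_0+\theta\theta_af_a$. Every other $y_i$ belongs to a block $a$ and has the form $z+\theta_aL_a\xi_i$. Here $z$ is a centre, $L_a>0$ is a constant and $\xi_i\in E_a$. These vectors come in two patterns, each with a single centre.

- A *group* of size $q$ has its own orthogonal summand $\{w\in\mathbb R^q:\sum w_i=0\}$ of $E_a$. Its vectors have $\xi_i=e_i-\frac1q\mathbf 1$ for $i=1,\dots,q$.
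- In a *ball*, $\xi_i$ runs over a finite symmetric $\frac12$-net of the unit sphere of $E_a$.

A block is either one ball, or one or more groups whose summands make up $E_a$. To ensure linear independence, we finally add to each $y_i$ the $i$th basis vector of the last layer, multiplied by $\theta^{2B+1}$. The dataset is then given by Lemma 3.

**Labels.** Let $\mathcal B$ be a set of blocks, and let $m\ge4|\mathcal B|+2$ be a power of two. Take an $m\times m$ Hadamard matrix whose first column is all ones. Assign distinct other columns to the vectors $g_{bl}$, $b\in\mathcal B$. The rows then give the signs of $m$ centres
$$\bar z_s=e_0+\sum_{b\in\mathcal B}\sum_{l=1}^2\pm\,\theta_bg_{bl},\qquad s=1,\dots,m,$$
which we call the *labels for* $\mathcal B$. For any vector $v$, any $b\in\mathcal B$ and any $s_0$,
$$\sum_{s\ne s_0}\langle\bar z_s,v\rangle^2\ \ge\ \tfrac m2\,\theta_b^2\|v_{G_b}\|^2,\tag{6}$$
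where a subscripted space denotes the component in that space. To see this, let $c$ list $\langle e_0,v\rangle$ and the numbers $\theta_b\langle g_{bl},v\rangle$ for $b\in\mathcal B$. The full sum is $m\|c\|^2$, and each term is at most $(2|\mathcal B|+1)\|c\|^2\le\frac m2\|c\|^2$.

**Bundles.** Suppose all blocks of $\mathcal B$ come after $a$. We call $a$ a *bundle for* $\mathcal B$ if it consists of $2m$ groups of a common size $q$, with centres
$$z_s=\bar z_{|s|}+\tfrac sm\,\theta\theta_af_a,\qquad s=\pm1,\dots,\pm m.$$
Let $v$ be orthogonal to the last layer. The mean of $\langle y_i,v\rangle$ over group $s$ is $\langle z_s,v\rangle$. So groups $s$ and $-s$ together contribute at least $2q\langle\bar z_{|s|},v\rangle^2$ to $\sum\langle y_i,v\rangle^2$. By (6), summing over the bundle with any one vector left out gives
$$\sum\langle y_i,v\rangle^2\ \ge\ qm\,\theta_b^2\|v_{G_b}\|^2\qquad(b\in\mathcal B).\tag{7}$$

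**Conventions.** We fix everything except $\theta$ and $\eta$, and let $\theta\to0$. We take $\eta$ so small that the errors in Lemma 3 are below $\theta^{2B+1}$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\lambda$.

Let $W_a$ be the sum of the layers up to and including $E_a\oplus G_a$, and put $k_a=\dim W_a-2$. For $w\in E_a$, let $\|w\|_*$ be the least $\sum|c_i|$ over representations $w=\sum c_i\xi_i$ whose coefficients sum to zero in each group or ball. For groups, $\|w\|_*=\|w\|_1$. For a ball, $\|w\|_*\le2\|w\|$, because the convex hull of the symmetric net contains the ball of radius $\frac12$.

**Lemma 4.** Let $\rho$ be a rate, and fix constants $R_a\ge\rho_{k_a+2}$. Suppose $\lambda$ is $(\rho,\delta)$-universal for a layered dataset. Let $\omega$ be as in Lemma 3, and put
$$h_a=\mu_{k_a+1}(M(\lambda))/\theta_a^2,\qquad\nu_a=h_a/L_a^2.$$
For small $\theta$, the following hold for every block $a$.

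(A) $h_a>0$.

(B) For all $w\in E_a$,
$$\sum_{i\in\text{block }a}\omega_i\langle\xi_i,w\rangle^2\ \ge\ (1+\delta)\,\nu_a\Big((1-o(1))\|w\|^2-\frac{9R_a}{L_a^2}\|w\|_*^2\Big).$$

(C) Fix $\alpha\le2$ and $0<\zeta\le\min(1,\alpha)$. Let the block be a single group, or a bundle with $q\ge25m\sqrt{R_a}/\zeta$. Suppose that in each group, $\sum\omega_iw_i^2\ge\alpha\nu_a\|w\|^2$ for all zero-sum $w$ with $\|w\|_1\le2\|w\|$. Then at most one vector of the block has $\omega_i<(\alpha-\zeta)\nu_a$.

(D) There is a unit vector $v\in W_a$, orthogonal to any one prescribed $y_i$, such that
$$\sum_i\omega_i\langle y_i,v\rangle^2\le(1+o(1))\,h_a\theta_a^2,\qquad\|v_{E_a}\|^2+\|v_{G_a}\|^2=1-o(1),$$
and $\|v_{E_a}\|^2\le3\sqrt{R_a}\,\|v_{E_a}\|_*/L_a+o(1)$.

*Proof.* Write $M=M(\lambda)$ and $y_i'=Sy_i$. For any vector $w$ put $\tilde w=S^{-\top}w$, so that $\langle y_i',\tilde w\rangle=\langle y_i,w\rangle$. We begin with three observations.

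First, the subspaces $W_a\ominus G_a$ and $W_a$ show that $p^*_{k_a}\le(2+o(1))\theta_a^2$ and $p^*_{k_a+2}\le(1+o(1))\theta^2\theta_a^2$. Put $\Delta=2\sqrt{R_a}\,\theta_a$. By universality, all $y_i$ and $y_i'$ are within $\Delta$ of every admissible subspace of dimension $k_a$. They are within $\theta\Delta$ of every admissible subspace of dimension $k_a+2$.

Second, take an optimal representation of $w\in E_a$. The centres cancel, so $\sum c_iy_i$ equals $\theta_aL_aw$ apart from the last layer. Hence, for admissible $V$,
$$\operatorname{dist}(\tilde w,V)\le\frac{3\sqrt{R_a}}{L_a}\|w\|_*\times\begin{cases}1&\text{if }\dim V=k_a,\\ \theta&\text{if }\dim V=k_a+2.\end{cases}\tag{8}$$

Third, drop the last layer and divide every other layer by its scale. The $y_i$ then become a spanning set that does not depend on $\theta$. This gives the following fact.

> (F) Let $v$ be a unit vector with $|\langle y_i,v\rangle|=O(\theta^l)$ for all $i$, where $l\le2B$. Then the components of $v$ in the layers of scale larger than $\theta^l$ are $O(\theta)$.

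**Part (A).** If $h_a=0$, then $M$ has rank at most $k_a$, so its kernel contains a unit vector $v\in W_a$. Some top-$(k_a+2)$ eigenspace is orthogonal to $v$. Hence $|\langle y_i,v\rangle|\le\theta\Delta$ for all $i$. Now (F) gives $\|v\|=O(\theta)$, a contradiction.

**Part (B).** Let
$$M'=(1+\delta)M-\delta\,\frac{M\tilde w\tilde w^\top M}{\tilde w^\top M\tilde w},$$
omitting the last term if its denominator vanishes. Then $M\preceq M'\preceq(1+\delta)M$, and interlacing gives $\mu_{k_a}(M')\ge(1+\delta)h_a\theta_a^2$. For a top-$k_a$ eigenspace $V$ of $M'$,
$$\theta_a^2L_a^2\sum_{i\in\text{block }a}\omega_i\langle\xi_i,w\rangle^2=\tilde w^\top M\tilde w=\tilde w^\top M'\tilde w\ge(1+\delta)h_a\theta_a^2\big(\|\tilde w\|^2-\operatorname{dist}(\tilde w,V)^2\big).$$
The claim follows from (8).

**Part (C).** Call a vector *light* if $\omega_i<(\alpha-\zeta)\nu_a$. Taking $w=e_i-e_j$ gives $\omega_i+\omega_j\ge2\alpha\nu_a$ within a group, so each group has at most one light vector. It remains to show that a bundle has at most one group containing a light vector.

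Suppose vector 1 of group $s$ is light. The other weights in that group are then positive. Take $w=e_1-\sum_{j\ne1}\pi_je_j$, where the probability vector $\pi$ is proportional to $1/\omega_j$. Then $\|w\|_1=2$ and $\|w\|\ge1$, so $\omega_1+(\sum_{j\ne1}1/\omega_j)^{-1}\ge\alpha\nu_a$. Therefore
$$\sum_{j\ne1}\frac1{\omega_j}\le\frac1{\zeta\nu_a}.\tag{9}$$

Let $Q$ project onto the complement of a top-$(k_a+2)$ eigenspace of $M$. For $w=e_j-e_1$ we have
$$\theta_aL_a(\omega_jQy_j'-\omega_1Qy_1')=QM\tilde w=MQ\tilde w.$$
By (8), the right side has norm at most $h_a\theta_a^2\cdot6\theta\sqrt{R_a}/L_a=3\theta_aL_a\nu_a\theta\Delta$. Since $\omega_1\le2\nu_a$ and $\|Qy_1'\|\le\theta\Delta$, we obtain $\omega_j\|Qy_j'\|\le5\nu_a\theta\Delta$. By (9), the sum of $\|Qy_j'\|$ over the whole group is at most $6\theta\Delta/\zeta$. Averaging over the group gives
$$\|Qz_s\|\le\Big(\frac{12\sqrt{R_a}}{\zeta q}+o(1)\Big)\theta\theta_a\le\Big(\frac{12}{25m}+o(1)\Big)\theta\theta_a.\tag{10}$$

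By (F), every unit vector in the range of $Q$ has a component of size $O(\theta)$ in $W_a$. The eigenspace has the same dimension as $W_a$, so it tends to $W_a$, and $\|Qf_a\|=1-o(1)$. The labels of a bundle involve only $e_0$ and later blocks. Hence, for $s\ne s'$,
$$\|Q(z_s-z_{s'})\|\ge(1/m-o(1))\,\theta\theta_a.$$
Thus (10) cannot hold for two groups.

**Part (D).** Let $V$ be a top-$k_a$ eigenspace of $M$. Since $\dim W_a=k_a+2$, there is a unit $v\in W_a$ orthogonal to the prescribed vector and with $\tilde v\perp V$. The first claim follows from $\tilde v^\top M\tilde v\le\mu_{k_a+1}(M)\|\tilde v\|^2$. The second follows from (F), because $|\langle y_i,v\rangle|=|\langle y_i',\tilde v\rangle|=O(\theta_a)$. For the third, put $w=v_{E_a}$. Then $\|w\|^2=\langle\tilde v,\tilde w\rangle+o(1)\le\operatorname{dist}(\tilde w,V)+o(1)$, and (8) applies. ∎

### 3.2 Optimality of the Rate

**Theorem 2.** Let $0<\delta\le1$, and let $\rho$ be a rate that violates $(\star)$. For every $C\ge1$, some finite point set has no $(C\rho,\delta)$-universal weights.

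*Proof.* The rate $C\rho$ also violates $(\star)$, so we may take $C=1$.

*Choice of indices.* The sums in (2) are unbounded. For large $N$, the interval $[N,2^N]$ is covered by two intervals $[N',2^{N'/10}]$ with $N'\ge N$. The indices with $\gamma_j<j^{-2}$ contribute at most 2 in total. We can therefore find a set of $J$ indices, all as large as we wish, that satisfy
$$J\le2^{j/10}\qquad\text{and}\qquad\gamma_j\ge j^{-2},$$
and whose sum $\sum\gamma_j$ is as large as we wish. Since $\gamma_j\le1$, we can split the set into an initial *early* part and a final *late* part, each with $\sum\gamma_j\ge11520/\delta$.

*Construction.* Choose powers of two $m_1,m_2$ with $4J+2\le m_1\le12J$ and $4Jm_1+2\le m_2\le100J^2$. We create the following blocks, ordered by index.

- An early index $j$ gives one bundle for the set of all late blocks, with $m=m_2$ and $q=2^{j-4}/m_2$.
- A late index $j$ gives $m_1$ blocks, each a single group of size $2^{j-3}/m_1$. Their centres are the $m_1$ labels for the set of all early blocks.

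Index $j$ uses at most $2^{j-3}+3m_1\le2^{j-2}$ dimensions, so its blocks have $k_a+2\le2^j$. For these blocks set
$$R_a=\rho_{2^j}=2^j/\gamma_j,\qquad L_a^2=360R_a/\delta.$$
We have $m_2^2\le10^4\,2^{0.4j}$ and $\sqrt{R_a}\le j2^{j/2}$. So for large indices, every bundle has $q\ge100m_2\sqrt{R_a}/\delta$.

*Contradiction.* Suppose universal weights exist. If $\|w\|_*\le2\|w\|$, the right side of Lemma 4(B) is at least
$$(1+\delta)(1-\delta/10-o(1))\,\nu_a\|w\|^2\ge(1+\delta/2)\,\nu_a\|w\|^2.$$
Apply Lemma 4(C) with $\alpha=1+\delta/2$ and $\zeta=\delta/4$. In every block $b$, all vectors but at most one satisfy
$$\omega_i\ge(1+\delta/4)\,h_b/L_b^2.\tag{11}$$

Choose the block $a$ with the smallest $h_a$. Take $v$ from Lemma 4(D), orthogonal to the exceptional vector of block $a$ if there is one. Put $D=(1+\delta/4)h_a\theta_a^2$. We bound $\sum\omega_i\langle y_i,v\rangle^2$ from below using (11).

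On each group of block $a$, $\langle y_i,v\rangle$ is a constant plus $\theta_aL_a$ times the $i$th entry of the zero-sum component of $v$ in that group. So block $a$ contributes at least $D\|v_{E_a}\|^2$.

Now consider an index $j$ of the other kind, and a block $b$ of that index.

- If $a$ is late, (7) shows that the bundle of index $j$ contributes at least $D\,2^{j-4}L_b^{-2}\|v_{G_a}\|^2$.
- If $a$ is early, then $v\in W_a$ gives $\langle y_i,v\rangle=\langle\bar z_s,v\rangle$ throughout the late group with centre $\bar z_s$. At least half of each group satisfies (11). By (6), index $j$ contributes at least $D\,2^{j-5}L_b^{-2}\|v_{G_a}\|^2$.

Since $2^{j-5}L_b^{-2}=\delta\gamma_j/11520$, these indices together contribute at least $D\|v_{G_a}\|^2$. Lemma 4(D) now gives
$$(1+o(1))\,h_a\ \ge\ (1+\delta/4)(1-o(1))\,h_a.$$
As $h_a>0$, this is false for small $\theta$. ∎

Let $\ell_*(x)$ be the product of those terms of $\ln x,\ \ln\ln x,\dots$ that exceed 1. Products of this kind are familiar from universal codes for the integers [13].

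**Corollary 1.** Fix $0<\delta\le1$. For an absolute constant $C$, every point set has $(\rho,\delta)$-universal weights with $\rho_k=Ck\ell_*(k)$. No sequence $\rho_k=o(k\ell_*(k))$ has this property.

*Proof.* For $y\ge1$ we have $\ell_*(e^y)=y\,\ell_*(y)$. Hence $\int dx/(x\ell_*(x))$ equals 1 on each of $[1,e],[e,e^e],\dots$. An interval $[N,2^N]$ meets at most two of these, so $(\star)$ holds and Theorem 1 applies.

Now let $\rho_k=o(k\ell_*(k))$, and put $\ell(k)=\max(1,\max_{i\le k}\rho_i/i)$. Then $k\ell(k)$ is a rate that dominates $\rho$, and $\ell=o(\ell_*)$. So the sums of $1/(k\ell(k))$ over the intervals above tend to infinity. Each of them is covered by a bounded number of intervals $[N,2^N]$, and Theorem 2 applies. ∎

### 3.3 Exact Eigenvectors

The proof of Theorem 2 uses $\delta>0$ to obtain a factor above 1 in (11). When $\delta=0$, we use balls to force the discarded direction mostly into $G_a$.

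**Theorem 3.** There is an absolute constant $c>0$ such that, for every $C\ge1$, some finite point set has no $(\rho,0)$-universal weights for $\rho_k=\max(Ck,\ ck\log_2k)$.

*Proof.* Let $T$ be large, and let $j_0=8^{t_0}$ be the least power of 8 that is at least $13T$. Then $j_0<104T$. We arrange the blocks in stages $t_0,\dots,T$, ordered by index.

- Stage $t_0$ is one bundle for stage $T$. It has index $j_0$, with $m=8^{T+1}$ and $q=2^{j_0-4}/m$.
- Stage $t>t_0$ has one ball for each index $8^t\le j<2\cdot8^t$, with $\dim E_a=2^{j-3}$. The centres of these balls are the $8^t$ labels for stage $t-1$.

A block of index $j$ has $k_a+2\le2^j$, so for large $T$ we may take $R_a=cj2^j$. Set $L_a^2=144R_a$ for the balls and $L_a^2=144\cdot2^{j_0}R_a$ for the bundle. In both cases, $3\sqrt{R_a}\|w\|_*/L_a\le\|w\|/2$ for all $w\in E_a$.

Suppose universal weights exist. Lemma 4(B) gives
$$\sum_{i\in\text{block }a}\omega_i\langle\xi_i,w\rangle^2\ge\tfrac12\nu_a\|w\|^2\qquad(w\in E_a).\tag{12}$$
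The vector $v$ of Lemma 4(D) has $\|v_{E_a}\|\le\frac12+o(1)$, and hence $\|v_{G_a}\|^2\ge\frac34-o(1)$.

Let $h^{(t)}>0$ be the least $h_a$ in stage $t$. Sum (12) over an orthonormal basis of $E_a$. This shows that a ball of index $j$ in stage $t$ has total weight at least
$$\frac{2^{j-4}\,h^{(t)}}{144\,cj2^j}\ \ge\ \frac{8^{-t}h^{(t)}}{4608\,c}.$$
Take a block $a$ of stage $t-1$ and its vector $v$. Then $\langle y_i,v\rangle=\langle\bar z_s,v\rangle$ throughout the ball of stage $t$ with centre $\bar z_s$. So (6) and Lemma 4(D) yield
$$h^{(t-1)}\ge\frac{h^{(t)}}{2^{14}c}\qquad(t_0<t\le T).$$

Since $j_0\ge13T$, the bundle has $q\ge100m\sqrt{R_a}$ for large $T$. By (12), Lemma 4(C) applies to it with $\alpha=\frac12$ and $\zeta=\frac14$. All its vectors but one therefore have weight at least $h^{(t_0)}/(576\,cj_02^{2j_0})$. Apply (7) and Lemma 4(D) to the blocks of stage $T$. For large $T$ this gives
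$$h^{(T)}\ge2^{-2j_0}h^{(t_0)}\ge2^{-208T}h^{(t_0)}.$$
With $c=2^{-223}$, these inequalities combine to $h^{(t_0)}\ge2^{209(T-t_0)-208T}h^{(t_0)}$. As $t_0=O(\log T)$, this is impossible for large $T$. ∎

## 4 Key Insights

1. Fixed coefficients $s_j\propto\gamma_j$ in (5) already handle every rate with $\sum_k1/\rho_k<\infty$, such as $k\log^2(2k)$. The borderline rate $k\ell_*(k)$ has a divergent series, which is why our coefficients adapt to the data.
2. The exponential range in $(\star)$ has the same origin in both proofs. The secants that serve dimensions up to $N$ can disturb polynomially many dyadic ranges of dimensions, and these reach exponentially far. By Lemma 2, they cannot disturb more ranges than a fixed number of exponentiations of $N$.
3. The lower bounds hold for the full secant set of a point cloud, with arbitrary weights on all pairs and unlimited computation. They are limits of reweighted PCA, and do not apply to other ways of choosing subspaces.

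## 5 Conclusion

One reweighting of the pairs gives PCA a data independent guarantee on maximum distortion in every dimension at once. When a fixed relative error must be tolerated, condition $(\star)$ describes the attainable rates exactly, and the borderline is $k\ln k\ln\ln k\cdots$. For exact weights and eigenvectors our bounds differ by the factor $\ln\ln k\,\ln\ln\ln k\cdots$, and we leave that gap open.
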